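# Sign Random Projections Are Within a Factor π ln 2 of Optimal for Maximum Inner Product Search (MIPS) over Matrices of Large Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-ALSH solves approximate MIPS in a bounded Euclidean space by an asymmetric reduction to correlation search, followed by sign random projections. We determine how far this approach can be improved when the data are matrices bounded in Schatten $p$-norm and the queries are bounded in the dual Schatten $r$-norm, $2\le r<\infty$. In high dimension, as the radius $M$ grows, the best exponent of any asymmetric locality sensitive hashing (ALSH) scheme for thresholds $S_0$ and $cS_0$ satisfies
$$1-\rho^*\sim4\left(\frac{(1-c)S_0}{2M^2}\right)^{r/2}.$$
A transformation followed by sign random projections attains a fraction $1/(\pi\ln2)$ of this value, for every $r$ and $c$. The lower bound rests on forward and reverse hypercontractive inequalities for a Gaussian matrix observed on a random subspace. It extends to time–space trade-offs for general bucketing schemes.

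## 1 Introduction

We study MIPS over a collection $\mathcal S$ of $N$ real $D\times D$ matrices. For a query matrix $q$, the goal is to find $x\in\mathcal S$ that approximately maximizes
$$\langle q,x\rangle=\operatorname{tr}(q^Tx).$$
Such scores arise when low-rank matrices are compared with a dense one, or quantum states with an observable. The two sides are then naturally bounded in different norms. Let $\|x\|_p$ be the Schatten norm, i.e., the $\ell_p$ norm of the singular values. We assume
$$\|x\|_p\le1,\qquad\|q\|_r\le1,\qquad\frac1p+\frac1r=1,\qquad 2\le r\le\infty.\tag{1}$$
Euclidean MIPS is the case $r=2$. A space of radius $M$ reduces to (1) by dividing the thresholds by $M^2$.

**Sign-ALSH:** Shrivastava and Li [1] transform data and queries so that inner products become correlations, and then hash by sign random projections. Their main theorem needs only a bounded space, with an exponent that depends on the Euclidean radius. Under (1), that radius is $D^{1/2-1/r}$, so for $r>2$ the exponent tends to 1 as $D$ grows. One can try to repair this with better transformations, or with hash functions that do not pass through correlation at all. We ask how much each option can gain.

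**Our contribution:** Write the two thresholds as $b\pm\varepsilon$, and let
$$R(s)=\left(\frac{1-s}{1+s}\right)^2.$$
For $r<\infty$, we prove that the optimal high-dimensional ALSH exponent satisfies
$$R\Big(\big(\tfrac{\varepsilon}{1-b}\big)^{r/2}\Big)\le\rho^*\le R\big(\varepsilon^{r/2}\big).$$
This determines $\rho^*$ exactly when $b=0$. It also determines $1-\rho^*$, including its leading constant, as the radius grows.

The upper bound is a reduction to correlation search. The lower bound is our main result, and it holds for arbitrary data-independent asymmetric hash functions. Thus better transformations remove the dependence on $D$. After that, at large radius, the best hash function improves on sign random projections by exactly $\pi\ln2\approx2.18$ in $1-\rho$. To our knowledge, earlier lower bounds give only $1-\rho^*=O(\varepsilon)$ for this problem.

## 2 Review: Asymmetric Locality Sensitive Hashing (ALSH)

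Throughout, $0<S_0<1$ and
$$\varepsilon=\frac{(1-c)S_0}2,\qquad b=\frac{(1+c)S_0}2.$$
The usual range is $0<c<1$, but we allow $-1\le c<1$. Note that $\varepsilon<1-b$. Logarithms are natural.

**Definition [2]:** (ALSH) *A distribution over pairs $(h,h')$ of measurable maps into a countable set is $(S_0,cS_0,p_1,p_2)$-sensitive if, for all $x,q$ satisfying (1):*

- *$\langle q,x\rangle\ge S_0$ implies $\Pr[h(x)=h'(q)]\ge p_1$;*
- *$\langle q,x\rangle\le cS_0$ implies $\Pr[h(x)=h'(q)]\le p_2$.*

*For $0<p_2<p_1$, its exponent is $\rho=\log p_1/\log p_2$.*

The definition treats both sides alike, so our bounds on $\rho$ also hold with the norms of data and queries exchanged.

**Fact 1 [2]:** For fixed $p_1,p_2$, such a family gives a data structure of size $O(N^{1+\rho})$ that answers a query with $O(N^\rho\log N)$ hash and inner product evaluations.

We define $\rho^*$ as the infimum of $\liminf_{D\to\infty}\rho$ over all sequences of families with $\log(1/p_2)=o(D)$. This covers every $p_2\ge1/N$ when $\log N=o(D)$. Some restriction on $p_2$ is unavoidable [3]. Section 6 gives a bound stated directly in terms of space and time.

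### 2.1 LSH for correlation

Consider two unit vectors with inner product $z$. Under *sign random projections* [4], they collide with probability $\frac12+\frac1\pi\arcsin z$.

*Spherical LSH* [5] maps a vector to the index of the first of a sequence of independent Gaussian projections that exceeds a level $\tau$. Its collision probability increases with $z$. For fixed $|z|<1$, it equals $\exp\big(-(1+o(1))\frac{\tau^2}2\frac{1-z}{1+z}\big)$ as $\tau\to\infty$. For correlation thresholds $-1<z_2<z_1<1$, its exponent therefore approaches
$$\frac{(1-z_1)(1+z_2)}{(1+z_1)(1-z_2)}=\exp\big(-2(\operatorname{artanh}z_1-\operatorname{artanh}z_2)\big).\tag{2}$$

## 3 Review of Upper and Lower Bounds for MIPS

Sign-ALSH appends coordinates that make all norms nearly equal. Neyshabur and Srebro [6] make them exactly equal with two coordinates, and we use their padding. Ahle, Pagh, Razenshteyn and Silvestri [7] combine this reduction with better hashing on the sphere. They also bound the gap $p_1-p_2$, which by itself does not control $\rho$ when $p_2$ is small.

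Inner products between dual unit balls were studied in communication complexity by Andoni, Błasiok and Filtser [8]. Andoni, Naor, Nikolov, Razenshteyn and Waingarten [9] used Mazur maps and complex interpolation for near neighbor search in Schatten and other norms. Our transformation comes from the same circle of ideas.

Lower bounds on $\rho$ come from noise operators [10, 3]. Forward hypercontractivity bounds asymmetric schemes [11, 12], and reverse hypercontractivity handles negatively correlated pairs [13]. These arguments apply to (1), because matrices with one nonzero row form a Euclidean space. In that subspace, however, $1-\rho=\Omega(\varepsilon)$ is achievable. For $r=2$, our lower bound amounts to combining these known arguments.

### 3.1 Intuition for the Stronger Lower Bound

Let the query have $n$ equal singular values, and let the data point be its restriction to a $k$-dimensional subspace. After normalizing as in (1), their inner product is $(k/n)^{1/r}$, but their correlation is only $(k/n)^{1/2}$. This suggests the rate $\varepsilon^{r/2}$.

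Small correlation alone does not make hashing hard. Take vectors in $\mathbb R^D$ with $\|x\|_1=1$ and $\|q\|_\infty\le1$. Hash $x$ to $(i,\operatorname{sign}x_i)$, where $i$ has probability $|x_i|$. Independently, hash $q$ to a uniform index $j$ and a random sign of mean $q_j$. The collision probability is $(1+q^Tx)/(2D)$. So $1-\rho$ has order $1/\log D$, although pairs with $q^Tx=1$ can have correlation $D^{-1/2}$.

That scheme guesses a coordinate in the support of $x$. A random subspace is much harder to guess: conditioning on an event of probability $e^{-o(n)}$ barely changes its overlap with any fixed direction. We turn this observation into hypercontractive inequalities.

The closest earlier result is the sampling theorem of Klartag and Regev [14] for the vector-in-subspace problem, which is analogous to our case $k=1$. We need every rank $k$, with the sharp constant $\sqrt{k/n}$.

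## 4 Sign-ALSH for Matrices

### 4.1 From Matrix MIPS to Correlation Search

Let $r<\infty$, and set
$$\theta=2/r,\qquad s=\varepsilon^{r/2},\qquad\Lambda=\theta\varepsilon/s.$$
Euler's product for $\sinh$ gives
$$\kappa(y):=\frac{\sinh\theta y}{\theta\sinh y}=\prod_{j\ge1}\left(\theta^2+\frac{1-\theta^2}{1+y^2/(\pi j)^2}\right).$$
Each factor is the characteristic function of a mixture of a point mass at zero and a Laplace law. Since $\kappa$ is continuous, $\kappa(y)=\mathbb E\cos(\omega y)$ for some random variable $\omega$. The unit vectors $\phi(t)=(\cos\omega t,\sin\omega t)$ in the corresponding $L_2$ space satisfy $\langle\phi(t),\phi(t')\rangle=\kappa(t-t')$.

Write the singular value decompositions, omitting zero terms, as
$$x=\sum_i\mu_i^{1/p}u_iv_i^T,\qquad q=\sum_j\nu_j^{1/r}u'_jv_j'^T.$$
By (1), $\sum_i\mu_i\le1$ and $\sum_j\nu_j\le1$. Define
$$P(x)=\Big[\sum_i\sqrt{\mu_i}\;u_iv_i^T\otimes\phi\big(\log(s\sqrt{\mu_i})\big);\ \sqrt{1-\textstyle\sum_i\mu_i};\ 0\Big],$$
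$$Q(q)=\Big[\sum_j\sqrt{\nu_j}\;u'_jv_j'^T\otimes\phi\big(\log\sqrt{\nu_j}\big);\ 0;\ \sqrt{1-\textstyle\sum_j\nu_j}\Big].$$
Both are unit vectors, because the rank-one matrices in each sum are orthonormal.

**Theorem 1.** *For all $x,q$ satisfying (1),*
$$\big|\langle q,x\rangle-\Lambda\langle Q(q),P(x)\rangle\big|\le(1-\theta)\varepsilon.$$

**Proof:** We use the classical identity behind the three-lines theorem,
$$e^{\theta y}=\theta e^y\kappa(y)+\frac{\sinh((1-\theta)y)}{\sinh y},$$
which is checked by multiplying by $\sinh y$. The last term is even, and it lies in $[0,1-\theta]$ because $\sinh$ is convex on $[0,\infty)$.

Take $y_{ij}=\log\big(\sqrt{\nu_j}/(s\sqrt{\mu_i})\big)$ and multiply by $\mu_is^\theta=\mu_i\varepsilon$. This gives
$$0\le\mu_i^{1/p}\nu_j^{1/r}-\Lambda\sqrt{\mu_i\nu_j}\,\kappa(y_{ij})\le(1-\theta)\varepsilon\mu_i.\tag{3}$$
Let $C_{ij}=(u_i^Tu'_j)(v_i^Tv'_j)$. By the Cauchy–Schwarz and Bessel inequalities, all row and column sums of $|C_{ij}|$ are at most 1. Moreover,
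$$\langle q,x\rangle=\sum_{i,j}C_{ij}\mu_i^{1/p}\nu_j^{1/r},\qquad\langle Q(q),P(x)\rangle=\sum_{i,j}C_{ij}\sqrt{\mu_i\nu_j}\,\kappa(y_{ij}).$$
Summing (3) with weights $|C_{ij}|$ proves the claim. $\square$

The transformations can be made finite-dimensional. Truncate and round $\omega$ so that $\kappa$ changes by at most $\delta$ on $|y|\le\log(1/(s\delta))$. Terms outside this range have $\sqrt{\mu_i\nu_j}\le\delta(\mu_i+\nu_j)$, so every correlation changes by at most $5\delta$. For fixed $r,\varepsilon,\delta$, each transformation then takes one singular value decomposition and has $O(D^2)$ coordinates.

### 4.2 The Resulting Exponents

**Theorem 2.** *For $r<\infty$, we have $\rho^*\le R(\varepsilon^{r/2})$. Sign random projections applied to $P$ and $Q$ give an exponent $\rho_{\rm sign}$ independent of $D$. For fixed $r$ and $c$, as $S_0\to0$,*
$$1-\rho_{\rm sign}\sim\frac4{\pi\ln2}\,\varepsilon^{r/2}.$$

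**Proof:** By Theorem 1, pairs with $\langle q,x\rangle\ge b+\varepsilon$ have correlation at least $z_1=b/\Lambda+s$. Pairs with $\langle q,x\rangle\le b-\varepsilon$ have correlation at most $z_2=b/\Lambda-s$. Clearly $z_2>-1$. Also $z_1<1$, because a pair with inner product $1>S_0$ has correlation strictly above $z_1$.

The derivative of $\operatorname{artanh}$ is even and convex, so $\operatorname{artanh}z_1-\operatorname{artanh}z_2\ge2\operatorname{artanh}s$. Hence (2) is at most $R(s)$.

For sign random projections, $p_i=\frac12+\frac1\pi\arcsin z_i$. As $S_0\to0$, the ratio $b/\varepsilon$ is fixed, so $z_1,z_2\to0$. Thus $p_2\to1/2$ and $p_1-p_2\sim2s/\pi$. The claim follows from $1-\rho=\log(p_1/p_2)/\log(1/p_2)$. $\square$

## 5 The Lower Bound for All ALSH Schemes

### 5.1 Hypercontractivity on a Random Subspace

Let $G$ be an $m\times n$ matrix of independent standard Gaussians. Let $\Pi$ be the orthogonal projection onto an independent, uniformly random $k$-dimensional subspace of $\mathbb R^n$. The query will be a function of $G$, and the data point a function of
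$$X=(\Pi,G\Pi).$$
Fix $T\ge1$, and assume
$$\sigma:=\frac{\sqrt k+\sqrt{2T}}{\sqrt n}<1.\tag{4}$$
We write $|\cdot|$ for the Frobenius norm. For a positive random variable $f$, we write $\|f\|_{L_a}=(\mathbb Ef^a)^{1/a}$.

**Lemma 1.** *Let $0\le\psi(\Pi)\le e^T$ and $\mathbb E\psi=1$. For every fixed matrix $W$ with $n$ columns,*
$$\mathbb E\big[\psi\,|W\Pi|^2\big]\le\sigma^2|W|^2.$$

**Proof:** Working row by row, it suffices to bound $\mathbb E[\psi Z]$, where $Z=w^T\Pi w$ and $w$ is a unit vector. We may realize $Z$ as $(\gamma_1^2+\dots+\gamma_k^2)/|\gamma|^2$ for a standard Gaussian $\gamma\in\mathbb R^n$. This ratio is independent of $|\gamma|$, so $nZ=\mathbb E[\gamma_1^2+\dots+\gamma_k^2\mid Z]$.

For $0<y<1$, two applications of Jensen's inequality give
$$\exp\big(\tfrac{yn}2\mathbb E[\psi Z]\big)\le e^T\,\mathbb Ee^{ynZ/2}\le e^T(1-y)^{-k/2}.$$
Since $-\log(1-y)\le y/(1-y)$, we obtain
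$$n\,\mathbb E[\psi Z]\le\frac{2T}y+\frac k{1-y}.$$
The minimum over $y$ is $(\sqrt k+\sqrt{2T})^2$. $\square$

The next theorem says that, for functions of bounded range, $(X,G)$ obeys the same inequalities as a pair of $\sigma$-correlated Gaussians [15, 16]. We use the heat flow method [17, 18]. The additional step is to control the cross term by Lemma 1.

**Theorem 3.** *Let $f=f(X)$ and $g=g(G)$ take values in $[e^{-T},1]$. If $\alpha,\beta>0$ and $\alpha\beta\ge\sigma^2$, then*
$$\|f\|_{L_{1-\sigma}}\|g\|_{L_{1-\sigma}}\le\mathbb E[fg]\le\|f\|_{L_{1+\alpha}}\|g\|_{L_{1+\beta}}.$$

**Proof:** We treat both inequalities together, taking $\alpha=\beta=-\sigma$ for the left one. Let $H_t$ be the Ornstein–Uhlenbeck semigroup acting on $G$, with $\Pi$ held fixed:
$$H_tF(G)=\mathbb E_{G'}F\big(e^{-t}G+\sqrt{1-e^{-2t}}\,G'\big),$$
where $G'$ is an independent copy of $G$. Let $L$ be its generator, and put
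$$f_t=(H_tf^{1+\alpha})^{1/(1+\alpha)},\qquad g_t=(H_tg^{1+\beta})^{1/(1+\beta)},\qquad\Phi(t)=\mathbb E[f_tg_t].$$
Both $f_t$ and $g_t$ take values in $[e^{-T},1]$. For $t>0$ they are smooth in $G$. Their $G$-derivatives are bounded uniformly in $\Pi$ and locally uniformly in $t$, which justifies the calculations below.

Set $U=\nabla\log f_t$ and $W=\nabla\log g_t$. The chain rule gives
$$\partial_tf_t=Lf_t+\alpha f_t|U|^2,\qquad\partial_tg_t=Lg_t+\beta g_t|W|^2.$$
Gaussian integration by parts, for each fixed $\Pi$, then yields
$$\Phi'(t)=\mathbb E\Big[f_tg_t\big(\alpha|U|^2+\beta|W|^2-2\langle U,W\rangle\big)\Big].\tag{5}$$
Write $I_U=\mathbb E[f_tg_t|U|^2]$ and $I_W=\mathbb E[f_tg_t|W|^2]$.

For fixed $\Pi$, the function $f_t$ depends on $G$ only through $G\Pi$. Hence $U=U\Pi$ and $\langle U,W\rangle=\langle U,W\Pi\rangle$.

For fixed $G$, both $g_t$ and $W$ are constant in $\Pi$, and $\psi=f_t/\mathbb E_\Pi f_t$ is at most $e^T$. Lemma 1 therefore gives $\mathbb E[f_tg_t|W\Pi|^2]\le\sigma^2I_W$. By Cauchy–Schwarz,
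$$\big|\mathbb E[f_tg_t\langle U,W\rangle]\big|\le\sigma\sqrt{I_UI_W}.$$
It follows from (5) that $\Phi'\ge0$ when $\alpha,\beta>0$ and $\alpha\beta\ge\sigma^2$, and that $\Phi'\le0$ when $\alpha=\beta=-\sigma$.

Finally, $\Phi(0+)=\mathbb E[fg]$ and
$$\Phi(\infty)=\mathbb E_\Pi\Big[\big(\mathbb E[f^{1+\alpha}\mid\Pi]\big)^{1/(1+\alpha)}\Big]\,\|g\|_{L_{1+\beta}}.$$
By Jensen's inequality, the first factor is at most $\|f\|_{L_{1+\alpha}}$ when $\alpha>0$, and at least that when $\alpha=-\sigma$. $\square$

We apply the theorem to sets. Let $a=\Pr[X\in A]$ and $a'=\Pr[G\in B]$, and take $f=\max(1_A,e^{-T})$ and $g=\max(1_B,e^{-T})$. The right inequality and Minkowski's inequality give
$$\Pr[X\in A,\ G\in B]\le a^{1/(1+\alpha)}a'^{\,1/(1+\beta)}+3e^{-T}.\tag{6}$$
For the left inequality, use $fg\le1_A1_B+e^{-T}$. Replacing $B$ by $-B$, which has the same measure, gives
$$\Pr[X\in A,\ -G\in B]\ge(aa')^{1/(1-\sigma)}-e^{-T}.\tag{7}$$

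Uniformly random subspaces are essential here. Suppose instead that $\Pi$ keeps a random $\delta$ fraction of the coordinates. Let $B$ be an event of probability $\delta$ determined by $G_{11}$. Let $A$ say that the first column is kept and $B$ holds. The joint probability is $\delta^2$, while $aa'=\delta^3$. For large $T$, (6) then fails for every $\alpha=\beta<1/2$, however small $\delta$ is.

### 5.2 The Hard Instance

Take $m=D-1$ and $\zeta=2\sqrt{n/m}<1$. Define
$$\hat G=\frac G{(1+\zeta)\sqrt m},\qquad x_0=k^{-1/p}\hat G\Pi,\qquad q_0=n^{-1/r}\hat G,$$
and pad $x_0,q_0$ with zero columns to size $m\times m$. For a shift $d\in[0,1)$, form the block diagonal $D\times D$ matrices
$$x(X)=(1-d)^{1/p}x_0\oplus d^{1/p},\qquad q(G)=(1-d)^{1/r}q_0\oplus d^{1/r}.$$
When $r=\infty$, powers with exponent $1/r$ equal 1. A matrix that falls outside its ball in (1) is replaced by zero.

**Lemma 2.** *Let $\Delta=(k/n)^{1/r}R(\zeta)$. With probability at least $1-2e^{-n/2}$, no replacement occurs and*
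$$\langle q(G),x(X)\rangle\ge d+(1-d)\Delta,\qquad\langle q(-G),x(X)\rangle\le d-(1-d)\Delta.$$

**Proof:** With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt n+t$ of $\sqrt m$ [19]. Take $t=\sqrt n$. The singular values of $\hat G$ then lie in $[\frac{1-\zeta}{1+\zeta},1]$. Since $x_0$ has rank $k$ and $q_0$ has rank $n$, we get $\|x_0\|_p\le1$ and $\|q_0\|_r\le1$. Hence no replacement occurs. Also,
$$\langle q_0,x_0\rangle=k^{-1/p}n^{-1/r}\operatorname{tr}(\hat G^T\hat G\Pi)\ge\Delta,$$
and $\langle q(\pm G),x(X)\rangle=d\pm(1-d)\langle q_0,x_0\rangle$. $\square$

### 5.3 From Sets to Hash Functions

**Theorem 4.** *Suppose that $k,n,T$ satisfy (4), $\zeta<1$, and $(1-b)\Delta\ge\varepsilon$. Then every $(S_0,cS_0,p_1,p_2)$-sensitive family with $p_2\ge e^{-T/2}$ has*
$$\rho\ge R(\sigma)-10/T.$$

**Proof:** Use the instance with $d=b$, and let $\xi=e^{-T/2}$. By (4), $n>2T$ and $n>5$. So Lemma 2 fails with probability at most $2e^{-n/2}\le\xi$.

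Compose both hash functions with a common uniformly random map into $J=\lceil1/\xi\rceil\le2/\xi$ buckets. This preserves collisions, and creates a new collision with probability at most $\xi$. Let $c_\pm$ be the resulting collision probability of $x(X)$ and $q(\pm G)$. Then
$$c_+\ge p_1-\xi,\qquad c_-\le p_2+2\xi.$$

Fix the hash functions. Let $A_j$ be the set of $X$ for which $x(X)$ goes to bucket $j$, and $B_j$ the set of $G$ for which $q(G)$ does. Put $w_j=\sqrt{\Pr[A_j]\Pr[B_j]}$. By Cauchy–Schwarz, $\sum_jw_j\le1$.

Let $\lambda=(1-\sigma)/(1+\sigma)$, so that $2/(1+\sigma)=1+\lambda$ and $2/(1-\sigma)=1+1/\lambda$. Sum (6), with $\alpha=\beta=\sigma$, and (7) over the buckets. Averaging over the hash functions and using $Je^{-T}\le2\xi$, we get
$$c_+\le\mathbb E\sum_jw_j^{1+\lambda}+6\xi,\qquad\mathbb E\sum_jw_j^{1+1/\lambda}\le c_-+2\xi.$$
The weights $w_j$ have total mass at most 1, and $\lambda^2\le1$. Jensen's inequality therefore gives
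$$\mathbb E\sum_jw_j\,w_j^\lambda\le\Big(\mathbb E\sum_jw_j\,w_j^{1/\lambda}\Big)^{\lambda^2}.$$
Since $\lambda^2=R(\sigma)$ and $p_2\ge\xi$, we conclude that
$$p_1\le(p_2+4\xi)^{R(\sigma)}+7\xi\le12\,p_2^{R(\sigma)}.\tag{8}$$

Now concatenate $\ell=\lfloor T/(2\log(1/p_2))\rfloor\ge1$ independent hashes. The new family has parameters $p_1^\ell$ and $p_2^\ell\ge\xi$, so (8) applies to it. As $\ell\log(1/p_2)\ge T/4$, taking logarithms gives $\rho\ge R(\sigma)-4\log(12)/T$, and $4\log12<10$. $\square$

### 5.4 Parameter Selection

Choosing $T\ll n\ll D$ makes all the error terms vanish, which gives our main result.

**Theorem 5.** *For $2\le r<\infty$,*
$$R\Big(\big(\tfrac\varepsilon{1-b}\big)^{r/2}\Big)\le\rho^*\le R\big(\varepsilon^{r/2}\big).$$
*In particular, $\rho^*=R(S_0^{r/2})$ when $c=-1$. For fixed $r$ and $c$, as $S_0\to0$,*
$$1-\rho^*\sim4\left(\frac{(1-c)S_0}2\right)^{r/2},\qquad\frac{1-\rho^*}{1-\rho_{\rm sign}}\to\pi\ln2.$$
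*For $r=\infty$ and fixed $S_0,c$, every ALSH family satisfies*
$$1-\rho=O\Big(\sqrt{\log(1/p_2)/D}+D^{-1/3}\Big).$$

**Proof:** The upper bound is Theorem 2. For the lower bound, let $\log(1/p_2)=o(D)$ and choose
$$T=\max\{2\log(1/p_2),\sqrt D\},\qquad n=\lfloor\sqrt{TD}\rfloor,\qquad k=\left\lceil n\Big(\frac\varepsilon{(1-b)R(\zeta)}\Big)^r\right\rceil.$$
Then $T\to\infty$, $T/n\to0$ and $\zeta\to0$. Hence $\sigma\to(\varepsilon/(1-b))^{r/2}<1$, and Theorem 4 applies for all large $D$. The asymptotic statements follow from $1-R(s)=4s/(1+s)^2$, from $b\to0$, and from Theorem 2.

For $r=\infty$, take $k=1$ and $n=\lfloor\delta D\rfloor$, where the constant $\delta>0$ is small enough that $(1-b)R(\zeta)\ge\varepsilon$. Take $T=\max\{2\log(1/p_2),D^{1/3}\}$. If $\sigma<1$, Theorem 4 gives $1-\rho\le4\sigma+10/T$. If $\sigma\ge1$, this inequality is trivial. In both cases $\sigma=O(\sqrt{T/D})$. $\square$

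## 6 Lower Bounds for Bucketing

A bucketing scheme may probe many buckets per table, or store a point many times. The *list-of-points* model of [11] covers both.

In this model, a scheme chooses sets $A_1,\dots,A_J$ of data matrices and $B_1,\dots,B_J$ of queries. The choice may be random and may depend on the input distribution, but not on the realized input. List $j$ stores $\mathcal S\cap A_j$, and a query $q$ scans every list with $q\in B_j$. The costs are
$$\text{space}=J+\sum_j|\mathcal S\cap A_j|,\qquad\text{query time}=\sum_{j:\,q\in B_j}\big(1+|\mathcal S\cap A_j|\big).$$

**Theorem 6.** *Fix $2\le r<\infty$ and $0<c,S_0<1$, and let $N\to\infty$ with $\log N=o(D)$. There is an input distribution satisfying (1) in which, with probability $1-o(1)$, one point has inner product at least $S_0$ with the query and all others have inner product at most $cS_0$.*

*Any scheme that finds this point with probability at least $2/3$, using expected space $N^{1+\rho_u+o(1)}$ and expected query time $N^{\rho_q+o(1)}$ with $\rho_u,\rho_q\ge0$, satisfies*
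$$\sqrt{\rho_q}+\tilde s\sqrt{\rho_u}\ge\sqrt{1-\tilde s^2},\qquad\tilde s=\left(\frac{(1-c)S_0}{1-cS_0}\right)^{r/2}.\tag{9}$$

**Proof:** Set
$$T=\sqrt{D\log N},\qquad n=\lfloor\sqrt{TD}\rfloor,\qquad\tau=2\sqrt{(\log N)/m},\qquad d=cS_0-\tau.$$
Let $k$ be the least integer with $d+(1-d)\Delta\ge S_0$. Then $\log N\ll T\ll n\ll D$ and $\sigma\to\tilde s$. Draw $N$ independent pairs $(\Pi_i,G_i)$. The data are the matrices $x(X_i)$, and the query is $q(G_1)$.

With probability $1-o(1)$, the event of Lemma 2 holds for all $N$ pairs. For $i>1$, condition on a value of $x_0(X_i)$ with $\|x_0(X_i)\|_p\le1$, so that its Frobenius norm is also at most 1. Then $\langle q_0(G_1),x_0(X_i)\rangle$ is a centered Gaussian of variance at most $1/m$. It exceeds $\tau$ with probability at most $N^{-2}$. A union bound proves the first assertion.

Let $a_j$ and $a'_j$ be the probabilities that a data point lies in $A_j$ and that the query lies in $B_j$. Since $N-1$ of the points are independent of the query, the cost bounds imply
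$$\mathbb E\sum_ja_j\le N^{\rho_u+o(1)},\qquad\mathbb E\sum_ja'_j\le N^{\rho_q+o(1)},\qquad\mathbb E\sum_ja_ja'_j\le N^{\rho_q-1+o(1)}.$$

Fix $\alpha>0$, and put $\beta=\sigma^2/\alpha$, $u=1/(1+\alpha)$ and $v=1/(1+\beta)$. Note that $u+v>1$, because $\alpha\beta<1$. Sum (6) over the lists. The total error is $3e^{-T}\mathbb EJ=o(1)$, so for large $N$ the success guarantee gives
$$\frac12\le\mathbb E\sum_ja_j^u\,a_j'^{\,v}=\mathbb E\sum_ja_j^{1-v}\,a_j'^{\,1-u}\,(a_ja'_j)^{u+v-1}.$$
The three exponents on the right sum to 1. By Hölder's inequality,
$$(1-v)\rho_u+v\rho_q\ge u+v-1-o(1).$$
Dividing by $uv$ and letting $N\to\infty$ gives
$$(1+\alpha)\big(\rho_q+\tilde s^2\rho_u/\alpha\big)\ge1-\tilde s^2.$$
The infimum of the left side over $\alpha>0$ is $(\sqrt{\rho_q}+\tilde s\sqrt{\rho_u})^2$. $\square$

The reduction to correlation search matches this trade-off up to the value of $\tilde s$. In dimension $N^{o(1)}$, the spherical filters of [11] achieve every pair $(\rho_q,\rho_u)$ satisfying (9) with $\tilde s$ replaced by $(z_1-z_2)/(1-z_1z_2)$. For $c>0$, the thresholds of Section 4.2 are nonnegative, so this quantity is at least $2\varepsilon^{r/2}$. For $S_0\le1/2$, we also have $\tilde s\le2^r\varepsilon^{r/2}$.

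Thus, for fixed $r$, $S_0\le1/2$ and $\log N\ll D\le N^{o(1)}$, the two ends of the optimal bucketing trade-off are:

- with near-linear space, query time $N^{1-\Theta(\varepsilon^r)}$;
- with query time $N^{o(1)}$, space $N^{\Theta(\varepsilon^{-r})}$.

## 7 Conclusion

For MIPS between dual Schatten balls, an asymmetric reduction to correlation search is asymptotically optimal among all ALSH schemes. The saving $1-\rho^*$ decays as $M^{-r}$ in the radius, with an explicit constant, and sign random projections lose a factor $\pi\ln2$.

Two questions remain. At a fixed radius with $b>0$, our bounds on $1-\rho^*$ differ by a factor of up to $(1-b)^{-r/2}$. Also, the lower bounds cover data-independent hashing and list-of-points schemes, and we do not know whether they hold for arbitrary data structures.
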